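# Sensor Network Localization via Rank Surrogates: The Critical Schatten Exponent Under the Unit Ball Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how non-convex a rank surrogate must be to complete a Euclidean Distance Matrix (EDM) from the distances below a radio range $r$. For $n$ random sensors in $\mathbb R^d$ with $nr^d\ge C\log n$, the EDM is the only completion of rank $d+2$. We prove that, nevertheless, no fixed Schatten exponent $q>0$ recovers it as $r\to0$. The critical exponent has order $1/\log(1/r)$. Recovery is exact when $q\log(1/r)$ stays below $\frac12\log\frac{d+3}{d+2}$, and it fails when this product stays above twice that value. On the line the threshold is exactly $\frac12\log\frac43$. A parallel result holds for the log-det heuristic. The failure is caused by completions of bounded rank and very small norm. In particular, the least rank of a completion with entries $\mathcal O(r^2)$ is exactly $2d+2$.

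## I. Introduction

A sensor can range only the neighbours inside its radio coverage. Multi-hop Sensor Network Localization (SNL) therefore amounts to completing an EDM from its smallest entries. Since an EDM has rank at most $d+2$, it is tempting to give this task to a general-purpose Low-rank Matrix Completion (LRMC) solver.

Li and Sun [1] compared such solvers with methods that use the Euclidean structure, and found the former inaccurate at short range. Under Bernoulli sampling, they attributed the gap between Nuclear Norm Minimization (NNM) on the EDM and trace minimization on the Gram matrix to constant factors [1, App. D-A]. We show that under range-limited sampling the gap is unbounded, and we determine how much non-convexity closes it.

### A. Mathematical Setup

Fix $d\ge1$ and put $\rho=d+2$. The scene $\mathcal S\subset\mathbb R^d$ is a connected union of finitely many closed unit lattice cubes, one of which is $[0,1]^d$. It may be non-convex or have holes. The nodes $p_1,\dots,p_n$ are independent and uniform in $\mathcal S$, and $D^\star_{ij}=\|p_i-p_j\|^2$. For $0<r\le1$, the unit ball rule reveals the entries in
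$$\Omega=\{(i,j):\|p_i-p_j\|<r\}.$$

A *completion* is any $M\in\mathbb R^{n\times n}$ that agrees with $D^\star$ on $\Omega$. Let $s_k(M)=\sigma_k(M)/n$ denote its normalized singular values. We study the minimization, over all completions, of
$$F_q(M)=\sum_k s_k(M)^q,\qquad 0<q\le1, \tag{1}$$
$$F^{\log}_\varepsilon(M)=\sum_k\log\bigl(1+s_k(M)/\varepsilon\bigr),\qquad\varepsilon>0. \tag{2}$$
The case $q=1$ is NNM, and $F_q(M)$ tends to $\operatorname{rank}M$ as $q\to0$. Both costs are continuous and coercive, so minimizers exist.

A program is *exact* if $D^\star$ is its unique global minimizer. It *fails* if every global minimizer $\hat M$ satisfies $\|\hat M-D^\star\|\ge\frac12\sigma_\rho(D^\star)$. By (5) below, failure bounds the relative error $\|\hat M-D^\star\|_F/\|D^\star\|_F$ away from zero. Our question is: *for a given radio range, how small must $q$ or $\varepsilon$ be?*

### B. Related Work

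Methods that use the Euclidean structure cope well with the unit ball rule. Javanmard and Montanari [2] proved that trace minimization over positive semidefinite Gram matrices is exact in the cube once $nr^d\ge C\log n$.

Guarantees for NNM need masks of another kind. These are random masks independent of the matrix [3], [4], masks with a large spectral gap [5], or masks whose graph limit is nonzero almost everywhere [6]. A short-range mask has none of these properties. It is known that NNM can miss a unique low-rank completion [7], and its weakness under value-dependent sampling has been observed numerically [8].

The surrogates (1) and (2) are standard remedies [9], [10]. Global guarantees for (1), as in [11], use null space or restricted isometry properties, which cannot hold when an entry is missing. Reweighted least squares has local guarantees under random sampling [12], [13]. For vectors, $\ell_q$ minimization finds a sparsest solution below some instance-dependent exponent [14]. We know of no earlier bound on the critical exponent under the unit ball rule, in either direction.

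Several of our tools are classical. Completion by chaining overlapping blocks was analyzed by Bishop and Yu [15], and our chaining step uses the skeleton identity [16]. The construction in Appendix C uses the elementary-matrix identities of Whitehead and Steinberg [17], and its self-similar layout resembles branching in elasticity [18]. Our rank lower bound uses Gale's Hex theorem [19].

### C. Major Contributions

- **(Main)** We prove that the critical exponent of (1) is $\Theta(1/\log(1/r))$. Its leading constant is found exactly for $d=1$. For $d\ge2$ we determine it only within a factor of two.
- We bound the critical smoothing level of (2) between two powers of $r$. It is $\Theta(r^8)$ for $d=1$.
- We construct the completions that defeat these surrogates and prove that they are optimal. In the plane, the least nuclear norm of a completion of rank at most $4$, $5$ or $6$ has order $n$, $nr$ or $nr^2$, respectively. Higher rank does not lower this order.

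*Organization:* Section II collects the geometric background. Section III states the thresholds, and Section IV treats small completions. Section V concludes. The longer proofs are in the appendices.

*Notation:* The spectral, nuclear and entrywise maximum norms are $\|X\|$, $\|X\|_*$ and $\|X\|_\infty$, and $X^\dagger$ is the pseudo-inverse. For regions $Q,Q'$, the matrix $X_Q$ consists of the rows indexed by the nodes in $Q$, and $X_{QQ'}$ is the corresponding block. Positive constants $c,C$ depend only on $\mathcal S$ and may change between lines. The same applies to the constants in $\mathcal O(\cdot)$ and $\asymp$. For matrices, $\mathcal O(\cdot)$ refers to the spectral norm.

## II. Background

### A. Euclidean Geometry and Quadratic Features

Define
$$\varphi(x)=\begin{pmatrix}1\\x\\\|x\|^2\end{pmatrix},\qquad H=\begin{pmatrix}0&0&1\\0&-2I_d&0\\1&0&0\end{pmatrix},\qquad \varphi_{z,b}(x)=b\,\varphi\Big(\frac{x-z}{b}\Big).$$
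For every origin $z$ and scale $b>0$,
$$\varphi_{z,b}(x)^TH\varphi_{z,b}(y)=\|x-y\|^2. \tag{3}$$
Let $\mathcal V$ be the $\rho$-dimensional space of polynomials spanned by the entries of $\varphi$. It is invariant under translations and dilations.

### B. Well-Spread Networks

Put $m=\lceil3d^2/r\rceil$, $h=1/m\asymp r$ and $N=nh^d$. Divide $\mathcal S$ into lattice cubes of side $h$, called *cells*. Two cells *touch* if their closures meet. Since $(d+1)\sqrt d\,h<r$, all distances within a cell or between touching cells are observed.

The network is *well-spread* if every cell $Q$ and every $P\in\mathcal V$ satisfy
$$\frac{n}{2|\mathcal S|}\int_QP^2\le\sum_{p_i\in Q}P(p_i)^2\le\frac{2n}{|\mathcal S|}\int_QP^2. \tag{4}$$

**Proposition II.1.** *If $n\ge2$ and $nr^d\ge C\log n$, the network is well-spread with probability at least $1-1/n$.*

*Proof.* Let $w(x)\in\mathbb R^\rho$ list a basis of $\mathcal V$ that is orthonormal for the uniform distribution on $Q$. By invariance, $\|w\|^2\le C$ on $Q$. The matrices $\mathbf 1_{\{p_i\in Q\}}w(p_i)w(p_i)^T$ have total expectation $(N/|\mathcal S|)I$. By Lemma D.2, (4) fails on $Q$ with probability at most $2\rho e^{-cN}$. There are at most $n$ cells, so a union bound finishes the proof. ∎

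All subsequent theorems are deterministic. In a well-spread network each cell contains $\asymp N$ nodes, and their positions determine an element of $\mathcal V$ from its values.

A *block of order $\ell$*, where $1\le\ell\le m$, is a cube $\mathcal B$ made of $\ell^d$ cells. Put $L=\ell h$ and let $z$ be its lowest corner. We also count $\mathcal S$ itself as a block of order $m$, with $z=0$.

Let $\Phi$ have rows $\varphi((p_i-z)/L)^T$ for $p_i\in\mathcal B$. Then $D^\star_{\mathcal{BB}}=L^2\Phi H\Phi^T$. Summing (4) over the cells and rescaling gives $\|\Phi v\|^2\asymp nL^d\|v\|^2$. Hence $D^\star_{\mathcal{BB}}$ has rank $\rho$, and
$$\sigma_k(D^\star_{\mathcal{BB}})\asymp nL^{d+2},\qquad 1\le k\le\rho. \tag{5}$$

For a cell $Q\subset\mathcal B$ with lowest corner $z_Q$,
$$\varphi\Big(\frac{x-z}{L}\Big)=T\operatorname{diag}(1,\ell^{-1}I_d,\ell^{-2})\,\varphi\Big(\frac{x-z_Q}{h}\Big),$$
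where $T$ is unit lower triangular with bounded entries. By (4), $\Phi_Q$ therefore has full column rank, and
$$\|\Phi_Q\|\le C\sqrt N,\qquad\|\Phi_Q^\dagger\|\le C\ell^2/\sqrt N. \tag{6}$$

## III. EDM Completion: A Rank Surrogate Approach

### A. The Critical Exponent

We begin with the convex case, where a short argument suffices.

**Example III.1.** Let $\chi(t)=\operatorname{dist}(t,2r\mathbb Z)^2$. Its Fourier series is
$$\chi(t)=\frac{r^2}{3}+\frac{4r^2}{\pi^2}\sum_{k\ge1}\frac{(-1)^k}{k^2}\cos\frac{\pi kt}{r}.$$
The matrix $M_{ij}=\sum_{l=1}^d\chi(p_{il}-p_{jl})$ is a completion. Each cosine kernel is positive semidefinite with trace $n$, and the absolute values of the coefficients sum to $r^2$. Thus $\|M\|_*\le dnr^2$.

In the unit square, the nonzero eigenvalues of $D^\star/n$ converge to $\frac16\pm\sqrt{7/180}$ and to $-\frac16$ twice. So $\|D^\star\|_*/n\to0.727\ldots$. For large $n$, NNM is therefore not exact even at $r=0.6$, when about $62\%$ of all distances are observed.

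The next theorem covers all exponents. Define
$$\underline\kappa_d=\frac12\log\frac{d+3}{d+2},\qquad \overline\kappa_d=\min\Big\{\log\frac{d+3}{d+2},\ \frac12\log\frac{2d+2}{d+2}\Big\}.$$

**Theorem III.1.** *There are $c,C>0$ such that, for every well-spread network and every $q\in(0,1]$:*

1. *Minimizing (1) is exact if $q\log(C/r)\le\underline\kappa_d$.*
2. *Minimizing (1) fails if $q\log(c/r)\ge\overline\kappa_d$.*

**Theorem III.2.** *There are $c,C>0$ such that, for every well-spread network and every $\varepsilon>0$:*

1. *Minimizing (2) is exact if $\varepsilon\le cr^{2d+6}$.*
2. *Minimizing (2) fails if $r\le c$ and $\varepsilon\ge C\min\{r^{d+3},r^{4+4/d}\}$.*

*Proof.* See Appendix B-A for exactness and Appendix B-B for failure. ∎

**Table I.** Thresholds in low dimensions, up to the constants $c$ and $C$.

| $d$ | $\underline\kappa_d$ | $\overline\kappa_d$ | (2) exact below | (2) fails above |
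|---|---|---|---|---|
| 1 | 0.1438 | 0.1438 | $r^8$ | $r^8$ |
| 2 | 0.1116 | 0.2027 | $r^{10}$ | $r^6$ |
| 3 | 0.0912 | 0.1823 | $r^{12}$ | $r^6$ |

Thus the number of hops that (1) can bridge grows exponentially in $1/q$. On the line, the critical range is $(3/4)^{1/(2q)}$ up to a constant factor. At the range $r\asymp(\log n/n)^{1/d}$, where the convex program of [2] already succeeds, the critical exponent is $\Theta(1/\log n)$.

### B. The Spectrum of a Completion

Exactness comes from a trade-off. If the singular values beyond the $\rho$-th are very small, then the completion is accurate over many hops. This forces its leading singular values to be large. Write
$$\delta(M)=\sum_{k>\rho}s_k(M).$$

**Proposition III.1.** *There are $c_1,C_0>0$ such that every completion $M$ in a well-spread network has the following properties, with $\delta=\delta(M)$.*

1. *If $c_1h^{d+4}\le\delta<c_1h^2$, then $s_\rho(M)^\rho\,\delta\ge ch^{2\rho+2}$.*
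2. *If $\delta<c_1h^{d+4}$, then $\eta:=C_0\delta h^{-d-4}\le\frac12$, and $s_k(M)\ge(1-\eta)s_k(D^\star)$ for $k\le\rho$.*
3. *If $\delta=0$, then $M=D^\star$.*

*Proof.* See Appendix A. ∎

Part 3 shows that rank minimization is always exact. Parts 2 and 3 show that $D^\star$ is a strict local minimizer of (1) for every $q<1$. Indeed, near $D^\star$ the tail costs at least $\delta^q$, while the leading terms save at most a multiple of $\delta$. A local analysis therefore cannot detect the failure in Theorem III.1.

## IV. Small Completions

### A. Two Constructions

**Theorem IV.1.**

1. *For any points in $\mathbb R^d$ and any $r>0$, there is a completion of rank at most $2d+2$ with $\|M\|_\infty\le9dr^2$.*
2. *A well-spread network has a completion of rank at most $d+3$ with $\|M\|_*\le Cnr$.*

*Proof.* Part 2 is proved in Appendix C. For part 1, let $u_j=(\cos\frac{j\pi}2,\sin\frac{j\pi}2)$ for $j\in\mathbb Z$. Define two continuous, piecewise affine curves $\alpha,\beta:\mathbb R\to\mathbb R^2$ as follows.

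- On $I_j=((2j-1)r,(2j+1)r)$, set $\alpha'=u_j$. Then $\alpha$ runs around an axis-parallel square of side $2r$.
- Set $\beta(2jr)=2ru_{j-1}$ and interpolate linearly. Then $\|\beta\|_1=2r$, and $\beta'=u_j+u_{j+1}$ on $(2jr,(2j+2)r)$.

Let $t\in I_j$ and $|t'-t|<r$. Wherever it exists, $\beta'(t')$ equals $u_{j-1}+u_j$ or $u_j+u_{j+1}$. Hence
$$\langle\alpha'(t),\beta'(t')\rangle=1. \tag{7}$$
Since $u_j\perp\beta(2jr)$, it follows that $2\langle\alpha'(t),\beta(t)\rangle=2(t-2jr)=\chi'(t)$ on $I_j$. Now put
$$k(x,y)=2\int_y^x\langle\alpha'(t),\beta(t)-\beta(y)\rangle\,dt=\chi(x)-\chi(y)-2\langle\alpha(x)-\alpha(y),\beta(y)\rangle .$$
For $|x-y|<r$, the integral form and (7) give $k(x,y)=(x-y)^2$. The second form gives $|k|\le r^2+8r^2$ everywhere.

Thus $M_{ij}=\sum_lk(p_{il},p_{jl})$ is a completion with the stated bound. Each of its columns is a linear combination of the constant vector, the vector $(\sum_l\chi(p_{il}))_i$, and the $2d$ vectors $(\alpha_1(p_{il}))_i$ and $(\alpha_2(p_{il}))_i$. ∎

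Part 1 defeats every fixed surrogate $\sum_k\psi(s_k)$ in which $\psi$ is nondecreasing, continuous at $0$ and zero only at $0$. The cost of this completion is at most $(2d+2)\psi(9dr^2)$, which tends to zero with $r$, whereas the cost of $D^\star$ does not. For fixed $q$, every minimizer of (1) satisfies
$$\|\hat M\|_F\le nF_q(\hat M)^{1/q}\le9d(2d+2)^{1/q}nr^2.$$
Its relative error therefore tends to $1$.

Imposing symmetry does not change the order of the critical exponent. The matrix $(M+M^T)/2$ is a completion with the same entrywise bound and rank at most $4d+4$.

### B. Optimality via the Game of Hex

Below rank $2d+2$, a completion is forced to get some long distances exactly right.

**Theorem IV.2.** *Let $M$ be a completion in a well-spread network. Then $\|M\|_*\ge cnr^2$.*

*Suppose in addition that $\operatorname{rank}M\le\rho+k$ with $0\le k\le d-1$. Then some chain $\Gamma$ of touching cells joins two opposite faces of $[0,1]^d$ and satisfies $M_{\Gamma\Gamma}=D^\star_{\Gamma\Gamma}$. Moreover,*
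$$\|M\|_\infty\ge\tfrac19,\qquad\|M\|_*\ge cnr^k.$$

*Proof.* The first bound follows by applying Lemma D.1 to the cells and using (5) with $\ell=1$.

For a cell $Q$, let $Q^j$ be the union of the cells at most $j$ steps from $Q$ in every coordinate. Let $V_j(Q)\subset\mathbb R^n$ be the span of the rows of $M$ indexed by nodes in $Q^j$. These spaces increase with $j$. Their dimensions lie between $\rho$ and $\rho+k$, because $M_{QQ}=D^\star_{QQ}$ has rank $\rho$.

Colour $Q$ with the least $j\ge0$ for which $\dim V_{j+1}(Q)\le\rho+j$. Then $j\le k$. Also $\dim V_j(Q)\ge\rho+j$, by minimality when $j\ge1$. Hence $V_j(Q)=V_{j+1}(Q)$.

If touching cells $Q,Q'$ both have colour $j$, then $V_j(Q')\subset V_{j+1}(Q)=V_j(Q)$, and conversely. So $V_j$ is constant along any chain $\Gamma$ of colour $j$.

Take a node $p_i\in\Gamma$ and a cell $Q\subset\Gamma$. Row $i$ of $M$ lies in $V_j(Q)$. All distances between $Q^j$ and $Q^1$ are observed, since $(j+2)\sqrt d\,h<r$. On the nodes of $Q^1$, row $i$ therefore agrees with some polynomial $P_Q\in\mathcal V$. The polynomials of touching cells agree on all nodes of a cell, so they coincide. For the cell containing $p_i$, the polynomial is $\|p_i-\cdot\|^2$. Thus $M_{\Gamma\Gamma}=D^\star_{\Gamma\Gamma}$.

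Split the cells of $[0,1]^d$ into $m^{d-k-1}$ disjoint grids of dimension $k+1$. By Lemma D.3, each grid contains a monochromatic chain $\Gamma$ joining two opposite faces. In the crossing direction, $\Gamma$ has at least $cmN$ nodes in each of the first and last thirds of the cube. The squared distances between these two groups are at least $\frac19$. Hence $\|M\|_\infty\ge\frac19$ and $\|M_{\Gamma\Gamma}\|\ge cmN$. Lemma D.1 now gives $\|M\|_*\ge cm^{d-k}N=cnh^k$. ∎

So for small $r$, the rank $2d+2$ in Theorem IV.1-(1) cannot be lowered. For $d\ge2$, the order $nr$ in Theorem IV.1-(2) cannot be lowered either.

## V. Conclusion and Discussion

Under the unit ball rule, low rank identifies the EDM, but no fixed continuous surrogate of the form $\sum_k\psi(s_k)$ considered here selects it at all ranges. The Schatten exponent has to decrease like the reciprocal of the logarithm of the hop diameter, and this rate suffices. Three questions remain open.

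- **The constant for $d\ge2$:** Closing the gap between $\underline\kappa_d$ and $\overline\kappa_d$ appears to need a sharp version of Theorem IV.2 for matrices of approximately low rank.
- **Algorithms:** Our results concern global minimizers. They do not show that a reweighting method finds $D^\star$ in the exact regime.
- **Noise:** We treated exact distances. The best error bound for (1) with noisy measurements is not determined here.

## Appendix A: Proof of Proposition III.1

### A. Propagation Across a Block

**Lemma A.1.** *There are $c_0,C_0>0$ with $c_0C_0\le\frac12$ and the following property. Let the network be well-spread, let $M$ be a completion, let $Z$ have rank at most $\rho$, and let $\mathcal B$ be a block of order $\ell$. If*
$$\theta:=\frac{\ell^2\|(M-Z)_{\mathcal{BB}}\|_*}{nh^{d+2}}\le c_0,$$
*then $\|(Z-D^\star)_{\mathcal{BB}}\|\le C_0\theta\,\sigma_\rho(D^\star_{\mathcal{BB}})$.*

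*Proof.* Put $\Psi=\Phi H$, which also satisfies (6). Write $Z_{\mathcal{BB}}=L^2XY^T$, where $X$ and $Y$ have $\rho$ columns. Factor $R=(M-Z)_{\mathcal{BB}}/L^2$ as $UV^T$ with $\|U\|_F^2=\|V\|_F^2=\|R\|_*$. Set
$$\theta_Q=\frac{\ell^4}{2N}\bigl(\|U_Q\|_F^2+\|V_Q\|_F^2\bigr).$$
Then $\sum_Q\theta_Q=\theta$ and $\|R_{QQ'}\|\le N\ell^{-4}(\theta_Q+\theta_{Q'})$.

For equal or touching cells, the entries are observed, so
$$X_QY_{Q'}^T=\Phi_Q\Psi_{Q'}^T-R_{QQ'}. \tag{8}$$
Define the $\rho\times\rho$ matrices $A_Q=\Phi_Q^\dagger X_Q$ and $B_Q=\Psi_Q^\dagger Y_Q$. For such cells, (6) and (8) give
$$A_QB_{Q'}^T=I+\mathcal O(\theta_Q+\theta_{Q'}).$$
If $c_0$ is small, all $A_Q$ and $B_Q$ are invertible, and touching cells satisfy
$$A_QA_{Q'}^{-1}=(A_QB_{Q'}^T)(A_{Q'}B_{Q'}^T)^{-1}=I+\mathcal O(\theta_Q+\theta_{Q'}).$$

Now let $Q,Q'$ be arbitrary cells of $\mathcal B$, and multiply these relations along a self-avoiding chain between them. Each cell occurs in at most two factors, so $\|A_{Q'}A_Q^{-1}-I\|\le e^{C\theta}-1$. Consequently
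$$A_{Q'}B_Q^T=(A_{Q'}A_Q^{-1})(A_QB_Q^T)=I+\mathcal O(\theta).$$
On diagonal blocks, (6) and (8) also give
$$X_QB_Q^T=\Phi_Q+\mathcal O(\theta\sqrt N),\qquad A_{Q'}Y_{Q'}^T=\Psi_{Q'}^T+\mathcal O(\theta\sqrt N).$$
Combining the last three estimates,
$$X_QY_{Q'}^T=(X_QB_Q^T)(A_{Q'}B_Q^T)^{-1}(A_{Q'}Y_{Q'}^T)=\Phi_Q\Psi_{Q'}^T+\mathcal O(\theta N).$$
The block has at most $C\ell^d$ cells. Hence
$$\|(Z-D^\star)_{\mathcal{BB}}\|\le C\theta N\ell^dL^2=C\theta nL^{d+2}.$$
The claim follows from (5), after decreasing $c_0$ if necessary. ∎

### B. From Blocks to Singular Values

Let $Z$ be the rank-$\rho$ truncated SVD of $M$, so that $\|M-Z\|_*=n\delta$. Put $c_1=c_0/2^{d+1}$.

Suppose first that $\delta<c_1h^{d+4}$. Lemma A.1 applies to $\mathcal B=\mathcal S$ with $\theta=\delta h^{-d-4}$. It gives $\|Z-D^\star\|\le\eta\,\sigma_\rho(D^\star)$ with $\eta\le\frac12$. Weyl's inequality yields part 2. If $\delta=0$, then $M=Z=D^\star$, which is part 3.

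For part 1, set
$$\lambda=(c_1h^2/\delta)^{1/\rho}\in(1,m],\qquad\ell=\lfloor\lambda\rfloor\ge\lambda/2.$$
The unit cube contains $\nu=\lfloor m/\ell\rfloor^d\ge(2L)^{-d}$ disjoint blocks of order $\ell$. By Lemma D.1, at least half of them satisfy $\|(M-Z)_{\mathcal{BB}}\|_*\le2n\delta/\nu$. On these blocks,
$$\theta\le2^{d+1}\ell^{d+2}\delta/h^2\le c_0.$$
Lemma A.1 and (5) then give $\sigma_\rho(Z_{\mathcal{BB}})\ge cnL^{d+2}$.

Let $W$ be the $\rho$-th term of the SVD of $M$. Since $Z-W$ has rank less than $\rho$, we have $\|W_{\mathcal{BB}}\|\ge\sigma_\rho(Z_{\mathcal{BB}})$. A second use of Lemma D.1 gives
$$ns_\rho(M)=\|W\|_*\ge\frac\nu2\,cnL^{d+2}.$$
Hence $s_\rho(M)\ge c\lambda^2h^2$. As $\delta=c_1h^2\lambda^{-\rho}$, we obtain
$$s_\rho(M)^\rho\delta\ge c\lambda^\rho h^{2\rho+2}\ge ch^{2\rho+2}.\qquad∎$$

## Appendix B: Proof of Theorems III.1 and III.2

Both costs have the form $\sum_k\psi(s_k)$, where $\psi$ is concave and strictly increasing with $\psi(0)=0$. By (5), $s_k(D^\star)\asymp1$ for $k\le\rho$.

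### A. Exactness

Let $M\ne D^\star$ be a completion and write $s_k=s_k(M)$. Proposition III.1-(3) gives $\delta>0$. Since $\psi$ is subadditive,
$$\sum_k\psi(s_k)\ge\sum_{k\le\rho}\psi(s_k)+\psi(\delta). \tag{9}$$
With $\tau=\delta/(\rho+1)$, we also have
$$\sum_k\psi(s_k)\ge(\rho+1)\psi(\tau). \tag{10}$$
If $s_\rho\ge\tau$, this follows from (9). Otherwise $s_k<\tau$ for all $k>\rho$. Concavity then gives $\psi(s_k)\ge s_k\psi(\tau)/\tau$ for these $k$, and summing proves (10).

*The Schatten cost.* The hypothesis reads
$$r^{2q}\ge\Lambda^q\frac{\rho}{\rho+1}, \tag{11}$$
where $\Lambda=C^2\ge1$ is a constant that we may choose large. We have $F_q(D^\star)\le\rho C_2^q$ for a constant $C_2$.

Suppose that $\delta\ge c_1h^{d+4}$. If $\delta\ge c_1h^2$, use (10). Otherwise use (9), the arithmetic–geometric mean inequality and Proposition III.1-(1). In both cases,
$$F_q(M)\ge(\rho+1)(c_2r^2)^q\ge\rho(c_2\Lambda)^q.$$
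This exceeds $F_q(D^\star)$ when $\Lambda>C_2/c_2$.

Now suppose that $\delta<c_1h^{d+4}$, and take $\eta$ from Proposition III.1-(2). Then $\delta\ge c_3\eta r^{\rho+2}$. Using (11), $\eta^q\ge\eta$ and $(1+1/\rho)^{(\rho+2)/2}\le e$, we get
$$\delta^q\ge\eta(c_3\Lambda)^q/e.$$
Also $1-(1-\eta)^q\le2q\eta$, because $\eta\le\frac12$. So (9) gives
$$F_q(M)-F_q(D^\star)\ge\frac{\eta C_2^q}{e}\Big[\Big(\frac{c_3\Lambda}{C_2}\Big)^q-2e\rho q\Big].$$
Once $\log(c_3\Lambda/C_2)\ge2e\rho$, the bracket is at least $1$ for every $q$. This proves Theorem III.1-(1).

*The log-det cost.* Write $\Pi=\exp F_\varepsilon^{\log}$. For $\varepsilon\le1$ we have $\Pi(D^\star)\le C\varepsilon^{-\rho}$.

If $\delta\ge c_1h^{d+4}$, the same two subcases give $\Pi(M)\ge cr^{2\rho+2}\varepsilon^{-\rho-1}$. This exceeds $\Pi(D^\star)$ when $\varepsilon/r^{2\rho+2}$ is small enough.

If $\delta<c_1h^{d+4}$, then (9) and Proposition III.1-(2) give
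$$\Pi(M)/\Pi(D^\star)\ge(1-\eta)^\rho(1+\delta/\varepsilon).$$
By convexity, $(1-\eta)^{-\rho}<1+2^{\rho+1}\eta$ for $0<\eta\le\frac12$. The hypothesis, with a small enough constant, gives
$$\delta/\varepsilon\ge c_3\eta r^{\rho+2}/\varepsilon\ge2^{\rho+1}\eta.$$
The ratio therefore exceeds $1$, which proves Theorem III.2-(1). ∎

### B. Failure

Put $b=s_\rho(D^\star)/2\asymp1$. Theorem IV.1 provides completions of rank at most $R$ with $s_1\le a$, for both
$$(R,a)=(2d+2,\,9dr^2)\quad\text{and}\quad(R,a)=(d+3,\,Cr).$$
Suppose that one of these pairs satisfies
$$R\,\psi(a)\le\rho\,\psi(b). \tag{12}$$
Every minimizer then has $\rho\psi(s_\rho(\hat M))\le\rho\psi(b)$, so $s_\rho(\hat M)\le b$. By Weyl's inequality, $\|\hat M-D^\star\|\ge nb$, and the program fails.

For $\psi(s)=s^q$, condition (12) says $a\le b(\rho/R)^{1/q}$. Substituting the two pairs gives Theorem III.1-(2).

For the log-det cost, set
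$$\varepsilon_0=\bigl((2a)^R/b^\rho\bigr)^{1/(R-\rho)}.$$
For the two pairs, $\varepsilon_0$ has order $r^{4+4/d}$ and $r^{d+3}$, respectively. For small $r$ we have $\varepsilon_0\le a<b$, and
$$(1+a/\varepsilon_0)^R\le(2a/\varepsilon_0)^R=(b/\varepsilon_0)^\rho.$$
So (12) holds at $\varepsilon_0$.

It also holds for all larger $\varepsilon$, because $\log(1+a/\varepsilon)/\log(1+b/\varepsilon)$ decreases in $\varepsilon$. To see this, take the logarithmic derivative and use that $(1+x)\log(1+x)/x$ is increasing. This proves Theorem III.2-(2). ∎

## Appendix C: Proof of Theorem IV.1-(2)

One spare coordinate allows the origin and scale in (3) to be changed across a wall of width $\mathcal O(r)$ without altering any observed entry. We repeat this change until the scale is $\mathcal O(r)$. Let $E\in\mathbb R^{(\rho+1)\times\rho}$ be the inclusion of the first $\rho$ coordinates.

### A. Changing the Origin and Scale

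With $t=b'/b$ and $v=(z'-z)/b$, we have $\varphi_{z',b'}=T\varphi_{z,b}$, where
$$T=\begin{pmatrix}t&0&0\\-v&I_d&0\\\|v\|^2/t&-2v^T/t&1/t\end{pmatrix}.$$
By (3), $T^THT=H$.

**Lemma C.1.** *There is an integer $K=K(d)$ with the following property. If $\frac14\le t\le\frac12$ and $\|v\|_\infty\le1$, then there are invertible matrices $S_0=I,S_1,\dots,S_K=\operatorname{diag}(T,1)$ with $\|S_j^{\pm1}\|\le C$ and*
$$E^TS_{j'}^{-1}S_jE=I\quad\text{whenever }|j-j'|\le1. \tag{13}$$

*Proof.* The matrix $T$ is $\operatorname{diag}(t,I_d,1/t)$ times a unit lower triangular matrix. Furthermore,
$$\begin{pmatrix}t&0\\0&1/t\end{pmatrix}=\begin{pmatrix}1&0\\1/t-1&1\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\t-1&1\end{pmatrix}\begin{pmatrix}1&-1/t\\0&1\end{pmatrix}.$$
So $\operatorname{diag}(T,1)$ is a product of a fixed number of matrices $I+\mu e_ke_l^T$, with distinct $k,l\le\rho$ and $|\mu|\le C$. With $e_*=e_{\rho+1}$, each of these factors as
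$$I+\mu e_ke_l^T=(I+\mu e_ke_*^T)(I+e_*e_l^T)(I-\mu e_ke_*^T)(I-e_*e_l^T).$$
Every factor on the right, and its inverse, has upper left block $I_\rho$. Take the $S_j$ to be the partial products of all these factors, read from the left. ∎

### B. The Recursive Construction

For a cube $\mathcal C$ with centre $z$ and side $b$, write $\varphi_{\mathcal C}=\varphi_{z,b}$. Call $(E\varphi_{\mathcal C},EH\varphi_{\mathcal C})$ the *standard pair* of $\mathcal C$. Put $w=(K+1)r$. Starting from a fixed cube containing $\mathcal S$, we define maps $f,g$ into $\mathbb R^{\rho+1}$ recursively.

If $b<8w$, use the standard pair throughout $\mathcal C$ and stop.

Otherwise divide $\mathcal C$ into $2^d$ congruent subcubes. In each subcube, the points at distance at least $w$ from its boundary form a *child* cube $\mathcal C'$, of side $b/2-2w\in[b/4,b/2]$. The rest of the subcube is its *wall*. Apply Lemma C.1 to the change from $\mathcal C$ to $\mathcal C'$.

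A wall point $x$ lies in *layer* $j\in\{0,\dots,K\}$ if its distance to the boundary of the subcube is in $[jr,(j+1)r)$. There we set
$$f(x)=S_jE\varphi_{\mathcal C}(x),\qquad g(x)=S_j^{-T}EH\varphi_{\mathcal C}(x).$$
Then we recurse inside $\mathcal C'$.

Layer $0$ carries the standard pair of $\mathcal C$. Since $T^{-T}H=HT$, layer $K$ carries the standard pair of $\mathcal C'$. In particular, every cube of the recursion carries its own standard pair at points less than $r$ from its boundary.

We claim that $g(y)^Tf(x)=\|x-y\|^2$ for all $x,y\in\mathcal C$ with $\|x-y\|<r$. For a terminal cube this is (3). Otherwise there are four cases.

- The points lie in different subcubes. Then both are in layer $0$, and (3) applies.
- Both lie in the same wall. Their layers differ by at most one, so (13) and (3) apply.
- One lies in a wall and the other in its child. The first is in layer $K$ and the second is less than $r$ from the boundary of the child. Both carry the standard pair of the child.
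- Both lie in the same child, and the claim holds by induction.

Hence $M_{ij}=g(p_j)^Tf(p_i)$ is a completion of rank at most $\rho+1$.

It remains to bound its norm. The cubes at depth $k$ have a common side $b_k\le2^{-k}b_0$, and there are at most $(b_0/b_k)^d$ of them. The cells that meet their walls have total volume at most $Cr/b_k$. By (4), these walls contain at most $Cnr/b_k$ nodes.

On these walls $\|f\|,\|g\|\le Cb_k$, and on terminal cubes $\|f\|,\|g\|\le Cr$. Therefore
$$\|M\|_*\le\frac12\sum_i\bigl(\|f(p_i)\|^2+\|g(p_i)\|^2\bigr)\le Cnr\sum_kb_k+Cnr^2\le Cnr.\qquad∎$$

## Appendix D: Auxiliary Lemmas

**Lemma D.1** (Pinching inequality [20, Ch. IV]). *For a square matrix $X$ and disjoint index sets $I_1,\dots,I_\nu$,*
$$\sum_a\|X_{I_aI_a}\|_*\le\|X\|_*.$$

**Lemma D.2** (Matrix Chernoff bound [21, Thm. 1.1]). *Let $X_i$ be independent positive semidefinite $\rho\times\rho$ matrices with $\|X_i\|\le B$ and $\sum_i\mathbb EX_i=\mu I$. Then $\frac\mu2I\preceq\sum_iX_i\preceq2\mu I$ with probability at least $1-2\rho e^{-\mu/(8B)}$.*

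**Lemma D.3** (Hex theorem [19]). *If $\{1,\dots,m\}^k$ is coloured with $k$ colours, then some monochromatic path joins two opposite faces. Consecutive points of the path differ by at most one in every coordinate.*
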